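# Which Proper Losses Permit No-Regret Pooling of Calibrated Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been open which proper losses allow a learner to combine calibrated experts with vanishing regret. Learning the weights of the associated forecast pool is known to be possible for bounded losses and for the log loss, and Neyman and Roughgarden asked about the rest. We answer their question for any number of experts and outcomes. One step of our analysis resembles an idea from teacher training in knowledge distillation: split the loss of a combined prediction into per-feature terms, each governed by an average of labels. We prove that regret can be made sublinear if and only if the centered loss of a truthful forecaster is uniformly integrable. Otherwise the minimax regret is linear or infinite, and we determine which. For every binary loss and the standard multiclass families, we also determine the minimax regret up to a squared logarithm.

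## 1 Introduction

Forecast pooling turns the predictions of several experts into one. Each proper loss comes with its own rule, the *quasi-arithmetic pool*, which averages probabilities under the squared loss and logits under the log loss (Neyman & Roughgarden, 2023a). The experts' weights have to be learned from their record.

For bounded losses, gradient descent learns the weights with regret $O(\sqrt T)$. For the log loss, one confident mistake can ruin any learner. Neyman & Roughgarden (2023b) showed that *calibration* removes this obstacle, and obtained regret $O(\sqrt T\log T)$. They then asked for which proper losses vanishing regret is possible. The question is repeated by Neyman (2024, §6.6). To our knowledge, no other unbounded loss has been treated, and no necessary condition is known.

Logarithmic pooling resembles the distillation teacher of Dong, Liu & Shang (2022). That teacher combines per-feature predictions by a geometric mean with no joint normalizer. Its loss therefore splits across features, and each fitted component is the average label of the examples that share a feature. A calibrated expert is also such an average, with its report as the feature. We use a similar split that is valid for every proper loss. It reduces a question about arbitrarily correlated experts to a question about one forecaster.

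Our contributions are the following.

- We give a necessary and sufficient condition for vanishing regret (Theorem 3.8). Every loss that is bounded below satisfies it, as do some that are not.
- We determine the regret, up to a squared logarithm, whenever pooling cannot push a probability far below all the experts' reports (Theorem 3.11). Every exponent in $[0,1]$ occurs.

## 2 Preliminaries

There are $m\ge2$ experts and $K\ge2$ outcomes. Forecasts lie in the open simplex $\mathcal P\subset\mathbb R^K$, and weights lie in the closed simplex $\mathcal W\subset\mathbb R^m$. We write $e_y$ for the one-hot vector of outcome $y$.

**Proper losses.** A loss is a continuous map $\ell:\mathcal P\to\mathbb R^K$ with coordinates $\ell(p,y)$. It is assumed strictly proper:
$$D(p,q):=p\cdot(\ell(q)-\ell(p))>0\qquad(p\ne q).$$
Its entropy is $H(p):=p\cdot\ell(p)$.

**Pooling.** The pool of reports $p^1,\dots,p^m$ with weights $w$ is the forecast $p_w\in\mathcal P$ such that
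$$\ell(p_w)=\sum_iw_i\,\ell(p^i)-c\mathbf 1\quad\text{for some }c\in\mathbb R.\tag{1}$$
We assume that it always exists, which is the *convex exposure* condition of Neyman & Roughgarden (2023a). This is automatic for $K=2$. The pool is unique because $D(p,q)+D(q,p)=(p-q)\cdot(\ell(q)-\ell(p))$.

**The learning problem.** In round $t\le T$, the learner picks $w_t\in\mathcal W$. An adversary, who sees $w_t$ and the past, picks a joint law of the reports and the outcome $y$. Each expert must be calibrated under this law: $\Pr(y=k\mid p^i)=p^i_k$. A sample is drawn and revealed, which defines $L_t(w):=\ell(p_w,y)$. The minimax regret is
$$R_T:=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t}L_t(w_t)-\min_{u\in\mathcal W}\sum_{t}L_t(u)\Big].$$

**Research questions.**

(i) *For which losses is $R_T=o(T)$?*

(ii) *How fast does $R_T$ grow for a given loss, and which learner attains that rate?*

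Section 3 gives the criterion and the rates, and Section 4 gives the learner. Proofs are in Appendix A.

## 3 Theoretical Feasibility of Learning Pooling Weights

### 3.1 Notation and Basic Structure

Put $\varphi(n):=\min\{n,\sqrt n\}$. Within one round, let $\pi:=\min_ip^i_y$ and drop the index $t$. Unnamed constants may depend on $\ell$, $m$ and $K$.

**Definition 3.1 (Surprise).** The *surprise* of outcome $y$ under forecast $p$ is $s(p,y):=\ell(p,y)-H(p)$. For $0<a<1$ and $T\ge1$, define
$$S(a):=\sup_{p,y:\ p_y\ge a}|s(p,y)|,\qquad \sigma:=\sup_{p,y}\,p_y|s(p,y)|,\qquad \Phi(T):=\sup_{p,y}\,|s(p,y)|\,\varphi(Tp_y).$$

These quantities may be infinite. Strict propriety gives $\sigma>0$. We also have $p\cdot s(p)=0$ and $\sigma\sqrt T\le\Phi(T)\le\sigma T$.

We first split the loss across experts.

**Lemma 3.2 (Splitting).** *Let $\gamma_i(w):=s(p^i,y)-p_w\cdot s(p^i)$. For all $w,u\in\mathcal W$,*
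$$L(w)-L(u)+D(p_w,p_u)=(w-u)\cdot\gamma(w),\qquad w\cdot\gamma(w)=s(p_w,y).$$

Dong et al. obtain their split by removing the normalizer $c$ of Eq. (1). Here it is kept, but it cancels against the residual $e_y-p_w$. The identity also recovers the known convexity of $L$.

**Lemma 3.3 (Label averages).** *Under calibration, $\mathbb E[1/\pi]\le mK$.*

This is the only consequence of calibration that our upper bounds use. We next examine what happens when a forecast moves toward an outcome.

**Lemma 3.4 (A step toward the outcome).** *Let $q':=q+\frac14(e_y-q)$ and $\rho:=(e_y-q)\cdot(\ell(q)-\ell(q'))$. Then*
$$\rho=s(q,y)-\tfrac43s(q',y)=4\big(D(q,q')+D(q',q)\big)\ge0.$$
*Consequently $|s(q,y)-\rho|\le6\sigma$, and $s\ge-6\sigma$ everywhere.*

### 3.2 A Simple Case: Two Experts Who Trade Places

Suppose that two experts usually agree. In about $n$ rounds they report $p$ and $q$ in random order, and outcome $y$ occurs. One expert wins about $\varphi(n)$ more of these rounds by luck. The learner can offset this only through the convexity of the pool, and calibration permits any $n\le T\min\{p_y,q_y\}$. This suggests the quantity
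$$\Psi(T):=\sup\Big\{|\ell(p,y)-\ell(q,y)|\,\varphi(n)-2nD(p,q)\ :\ p,q\in\mathcal P,\ y\in[K],\ 0\le n\le T\min\{p_y,q_y\}\Big\}.$$

**Lemma 3.5 (Two-expert lower bound).** *We have $R_T\ge\Psi(T)/4$. If $\sigma=\infty$, then $R_T=\infty$ for every $T\ge1$.*

Applied to the pair $(q,q')$, this construction turns any large surprise into regret.

**Lemma 3.6 (Surprise forces regret).** *If $\sigma<\infty$, then for all $q$, $y$ and $T$,*
$$|s(q,y)|\le6\sigma+4\Psi(T)\max\{1,1/(Tq_y)\}.$$

### 3.3 General Case

An upper bound faces a difficulty that calibration does not address. An expert who is extremely confident and *correct* can make the gradient of $L$ arbitrarily large. The remedy is to measure distance between weights multiplicatively.

**Lemma 3.7 (Lipschitz continuity in the log-weights).** *Suppose $\sigma<\infty$, and let $X:=\max_i|s(p^i,y)|+12\sigma$. If all $w_i>0$, then for every $u\in\mathcal W$,*
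$$L(w)-L(u)\le X\ln\max_i(u_i/w_i).$$

The constant $X$ involves only each expert's own surprise at the realized outcome. Combining this with the learner of Section 4 gives our main theorem.

**Theorem 3.8 (Characterization).** *Let $\Lambda:=\limsup_{a\to0}aS(a)$.*

1. *If $\Lambda=0$, then $R_T=o(T)$.*
2. *If $0<\Lambda<\infty$, then $R_T=\Theta(T)$.*
3. *If $\Lambda=\infty$, then $R_T=\infty$ for every $T\ge1$.*

*Moreover, $\Lambda=0$ if and only if the family $\{s(p,Y):Y\sim p\}_{p\in\mathcal P}$ is uniformly integrable. In the first two cases, for $T\ge2$,*
$$\frac{S(1/T)-6\sigma}{16}\ \le\ R_T\ \le\ 13\,m\,\Phi(T)\Big(K+\ln\frac{4m\sigma T}{\Phi(T)}\Big)^2.\tag{2}$$

**Corollary 3.9.** *If $\ell$ is bounded below, then $R_T=o(T)$.*

Suppose $S(a)\asymp a^{-\theta}$ as $a\to0$, with $\frac12\le\theta\le1$. Since $\varphi(n)\le n^\theta$, Eq. (2) shows that $R_T$ has order $T^\theta$ up to a factor $\ln^2T$. Below $\sqrt T$, the curvature of the loss matters too, and we need one more property.

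**Definition 3.10 (Floor).** The pool has *floor* $\kappa\in(0,1]$ if $(p_w)_k\ge\kappa\min_ip^i_k$ for all reports, weights and outcomes $k$.

Every binary loss has floor $1$. Indeed, $\ell(p,1)-\ell(p,2)$ is strictly decreasing in $p_1$, so the pool lies between the reports.

**Theorem 3.11 (Rate for a given loss).** *If $\sigma<\infty$ and the pool has floor $\kappa$, then for every $T\ge1$,*
$$\frac{\Psi(T)}4\ \le\ R_T\ \le\ \frac{12m}{\kappa}\,\big(\Psi(T)+5\sigma\big)\big(K+\ln(2mT)\big)^2.$$

Thus the simple case of Section 3.2 is nearly the worst case.

## 4 The Learner

One algorithm gives both upper bounds. Its parameters are an integer $N\ge2m$ and a scale $B>0$.

**Interior grid.** Lemma 3.7 suggests staying away from zero weights. Let $\mathcal G$ consist of the weight vectors whose entries are positive multiples of $1/N$.

**Skipping.** After observing round $t$, the learner keeps it if $T\pi_t\ge1$. Otherwise it pays the loss and does not update.

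**Averaging.** The learner plays the mean $w_t$ of the distribution on $\mathcal G$ given by
$$Q_t(u)\propto\exp\Big(-\frac1B\sum_{\tau<t,\ \tau\text{ kept}}L_\tau(u)\Big).$$

**Lemma 4.1 (Pathwise regret).** *Let $\sigma<\infty$. Suppose that for all reports, outcomes and $w,u\in\operatorname{conv}\mathcal G$, the difference $\Delta:=L(w)-L(u)$ satisfies*

*(a) $|\Delta|\le B\max\{1,1/(T\pi)\}$, and*

*(b) $\Delta^2\le B\,D(p_w,p_u)+B^2/(T\pi)$ whenever $T\pi\ge1$.*

*Then on every sequence the regret is at most*
$$Bm\ln N+\Big(\frac BT+\frac{26m\sigma}N\Big)\sum_t\frac1{\pi_t}.$$

**Data reuse.** The guarantee also covers experts fitted to the very labels on which they are scored, as in Dong et al. Suppose each expert partitions the rounds and reports the average one-hot label of the current cell. Assume every label occurs in every cell, so that the reports lie in $\mathcal P$. Then $\sum_t1/p^i_{t,y_t}=KT$ for each $i$. Both upper bounds therefore hold for such experts on every sequence, with no randomness.

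## 5 Examples

For a strictly convex, continuously differentiable $g$, consider the separable loss
$$\ell(p,y)=-g'(p_y)+\sum_k\big(p_kg'(p_k)-g(p_k)\big).\tag{3}$$
The *power loss* of index $\beta\le1$ has $g''(x)=x^{\beta-1}$. Up to affine rescaling, $\beta=1$ is the squared loss, $\beta=0$ the log loss, and $\beta=-1$ the Burg loss.

**Proposition 5.1.** *The following rates hold, where $\tilde\Theta$ hides at most a factor $\ln^3T$.*

| Loss | Minimax regret |
|---|---|
| Power, $-\frac12\le\beta\le1$ | $\tilde\Theta(T^{(1-\beta)/3})$ |
| Power, $-1<\beta\le-\frac12$ | $\tilde\Theta(T^{-\beta})$ |
| Power, $\beta=-1$ | $\Theta(T)$ |
| Power, $\beta<-1$ | $\infty$ |
| Exponential, $\ell(p,y)=(\prod_kp_k)^{1/K}/p_y$ | $\tilde\Theta(T^{1-1/K})$ |
| Eq. (3) with $K=2$ and $g(x)=\ln\ln(e/x)$ | $o(T)$ and $\Omega(T/\ln T)$ |

*Without calibration, the regret for the power loss with $0<\beta<1$ is $\Omega(T^{(1-\beta)/2})$.*

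**Losses unbounded below.** The loss in the last row has entropy tending to $-\infty$ at the boundary. The converse of Corollary 3.9 is therefore false.

**Bounded losses.** Neyman & Roughgarden (2023b) suggested that calibration might improve regret even where vanishing regret is possible without it. The power losses with $0<\beta<1$ are bounded and confirm this.

## 6 Related Work

**Learning pooling weights.** Neyman & Roughgarden (2023a) introduced quasi-arithmetic pooling, proved that $L$ is convex, and handled bounded losses. The closest work is Neyman & Roughgarden (2023b), which introduced the calibrated model. For the log loss they proved the high-probability bound $-C\ln T/w_i\le\partial_iL\le C\ln T$, the precursor of Lemmas 3.3 and 3.7. Balsubramani (2026) also records the decomposition of the log pool's loss into expert losses and a normalizer.

**Curvature and rare events.** Playing the mean of exponential weights is a classical method for exp-concave losses (Cover, 1991; Kivinen & Warmuth, 1999; Hazan et al., 2007). Hazan et al. (2014) balance rare, nearly linear losses against curvature to obtain $T^{1/3}$ bounds in one-dimensional logistic regression. Our $\Psi$ expresses a similar balance and resembles the offset complexity of Rakhlin & Sridharan (2014). Rates above $\sqrt T$ for proper losses also arise in U-calibration (arXiv:2612.25866), where the benchmark is a fixed forecast.

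**Teacher training.** Dong et al. (2022) use the per-feature split and label averaging to explain how a teacher can learn the label distribution of its own training data. They consider fixed equal weights and cross-entropy. Lemmas 3.2 and 3.3 resemble this mechanism but rely on none of their theorems.

## 7 Conclusion and Future Work

Pooling weights for calibrated experts can be learned exactly when a single forecaster's surprise is uniformly integrable. Under a floor condition, a two-expert calculation gives the rate. It remains to find the sharp logarithmic factors and the dependence on $m$ and $K$ for a general loss.

## A Proofs

We repeatedly use the following restatement of the definition of $D$:
$$\ell(p,y)-\ell(q,y)+D(p,q)=(e_y-p)\cdot(\ell(p)-\ell(q)).\tag{4}$$

### A.1 Lemma 3.2

The vector $e_y-p_w$ is orthogonal to $\mathbf 1$, so $\gamma_i(w)=(e_y-p_w)\cdot\ell(p^i)$. By Eq. (1), $u\cdot\gamma(w)=(e_y-p_w)\cdot\ell(p_u)$ for every $u\in\mathcal W$. Taking $u=w$ gives the second identity. Subtracting and applying Eq. (4) gives the first. In particular, $\gamma(w)$ is a subgradient at every $w$, so $L$ is convex. ∎

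### A.2 Lemma 3.3

We have $\mathbb E[1/p^i_y\mid p^i]=\sum_kp^i_k/p^i_k=K$ and $1/\pi\le\sum_i1/p^i_y$. ∎

### A.3 Lemma 3.4

The first equality follows from $e_y-q=\frac43(e_y-q')$. The second follows from
$$D(q,q')+D(q',q)=(q'-q)\cdot(\ell(q)-\ell(q'))=\rho/4.$$
Since $q'_y\ge\frac14$, we have $|s(q',y)|\le4\sigma$. This gives the remaining claims. ∎

### A.4 Lemma 3.5

**Construction.** Fix $p\ne q$, an outcome $y$, and $\alpha=n/T\in(0,\min\{p_y,q_y\}]$. Experts $3,\dots,m$ copy expert 2. Rounds are independent, with the following law.

- With probability $\alpha/2$ each, the first two experts report $(p,q)$ or $(q,p)$, and the outcome is $y$. Call these rounds *active*.
- For each $v\in\{p,q\}$ and $k\ne y$, with probability $\alpha v_k/(2v_y)$, everyone reports $v$ and the outcome is $k$.
- With the remaining probability, everyone reports the uniform forecast and the outcome is uniform.

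The first two items have total mass $\alpha/(2p_y)+\alpha/(2q_y)\le1$. Within them, a given expert reports $v$ with outcome $k$ with probability $\alpha v_k/(2v_y)$, for every $k$ including $y$. Hence every expert is calibrated. In inactive rounds, $L$ is constant.

**Regret.** Let $f(\lambda)$ be the loss at $y$ of the pool with weight $\lambda$ on $p$ and $1-\lambda$ on $q$. Put $\Delta=f(1)-f(0)$. By convexity, $f(\lambda)+f(1-\lambda)\ge2f(\frac12)$. So any learner's expected loss over the active rounds is at least $nf(\frac12)$.

Let $Z$ be the number of $(p,q)$ rounds minus the number of $(q,p)$ rounds. The better of experts 1 and 2 in hindsight has expected active loss
$$\tfrac n2\big(f(0)+f(1)\big)-\tfrac12|\Delta|\,\mathbb E|Z|.$$
Lemma 3.2 at $\lambda=1$ gives $f(1)-f(\frac12)\le\frac12(\Delta+D(p,q))$. Equivalently, $\frac12(f(0)+f(1))-f(\frac12)\le\frac12D(p,q)$. Therefore
$$R_T\ge\tfrac12\big(|\Delta|\,\mathbb E|Z|-nD(p,q)\big).\tag{5}$$
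We have $\mathbb EZ^2=n$ and $\mathbb EZ^4\le n+3n^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac n{\sqrt{1+3n}}\ge\frac{\varphi(n)}2.$$
This proves $R_T\ge\Psi(T)/4$.

**Infinite regret.** Padding with unanimous rounds shows that $R_T\ge R_1$. It suffices to prove that $R_1<\infty$ implies $\sigma<\infty$. For $T=1$ we have $\mathbb E|Z|=\alpha$. Eqs. (4) and (5), with $|\Delta|\ge-\Delta$, then give
$$\min\{p_y,q_y\}\,(e_y-p)\cdot(\ell(q)-\ell(p))\le2R_1.\tag{6}$$

Take $q$ uniform in Eq. (6). It follows that $s(p,y)$ is bounded below on $\{p_y\ge\frac14\}$. Lemma 3.4 gives $s(q,y)\ge\frac43s(q',y)$ for every $q$, so $s\ge-C_0$ everywhere for some $C_0\ge0$. As $p\cdot s(p)=0$, we get $s(p,y)\le3C_0$ whenever $p_y\ge\frac14$.

Now let $q$ be arbitrary and take $p=q'$ in Eq. (6). This gives $\frac34q_y\rho\le2R_1$. Since $-C_0\le s(q,y)\le\rho+4C_0$, we conclude that $\sigma<\infty$. ∎

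### A.5 Lemma 3.6

By Eq. (4) and Lemma 3.4,
$$\ell(q,y)-\ell(q',y)-2D(q,q')=\rho-3D(q,q')\ge\rho/4.$$
Use the pair $(q,q')$ and $n=\min\{1,Tq_y\}$ in the definition of $\Psi$. This is allowed because $q'_y\ge q_y$. Since $\varphi(n)=n$, we get $\Psi(T)\ge n\rho/4$. Finally, $|s(q,y)|\le\rho+6\sigma$. ∎

### A.6 Lemma 3.7

Fix $v\in\mathcal W$. Since $s\ge-6\sigma$, Lemma 3.2 gives $\gamma_i(v)\le X-6\sigma$ and $v\cdot\gamma(v)\ge-6\sigma$. The numbers $h_i:=X-6\sigma-\gamma_i(v)$ are thus nonnegative and satisfy $v\cdot h\le X$. If $v'\in\mathcal W$ and $v'\le\mu v$ coordinatewise, with $\mu\ge1$, then
$$L(v)-L(v')\le(v-v')\cdot\gamma(v)=(v'-v)\cdot h\le(\mu-1)X.\tag{7}$$

Let $M=\max_iu_i/w_i$. If $M=1$, then $u=w$, so assume $M>1$. For $j=0,\dots,J$, define $\lambda_j$ by $1+\lambda_j(M-1)=M^{j/J}$, and put $v^j=(1-\lambda_j)w+\lambda_ju$. With $r=u_i/w_i$,
$$\frac{v^{j+1}_i}{v^j_i}=\frac{1+\lambda_{j+1}(r-1)}{1+\lambda_j(r-1)}.$$
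This ratio increases with $r$, so it is at most $M^{1/J}$. Summing Eq. (7) gives $L(w)-L(u)\le J(M^{1/J}-1)X$. Let $J\to\infty$. ∎

### A.7 Lemma 4.1

Write $\Delta_t(u)=L_t(w_t)-L_t(u)$. In a kept round, (a) gives $|\Delta_t(u)|\le B$ on $\mathcal G$. By (b) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{\Delta_t(u)/B}\le1+\frac{\Delta_t(u)+D(p_{w_t},p_u)}B+\frac1{T\pi_t}.$$
By Lemma 3.2, the middle term equals $(w_t-u)\cdot\gamma(w_t)/B$, which has mean zero under $Q_t$. Hence each kept round multiplies the potential
$$\sum_{u\in\mathcal G}\exp\Big(\frac1B\sum_{\tau\text{ kept so far}}\Delta_\tau(u)\Big)$$
by at most $e^{1/(T\pi_t)}$. Its initial value is $|\mathcal G|\le N^m$. In a skipped round, (a) gives $\Delta_t(u)\le B/(T\pi_t)$. So for every $\bar u\in\mathcal G$,
$$\sum_t\Delta_t(\bar u)\le Bm\ln N+\frac BT\sum_t\frac1{\pi_t}.$$

Given $u\in\mathcal W$, the integers $\lfloor(N-m)u_i\rfloor+1$ sum to at most $N$. Increase them until they sum to $N$, and divide by $N$. This yields $\bar u\in\mathcal G$ with $u_i/\bar u_i\le N/(N-m)\le1+2m/N$. Since $X_t\le13\sigma/\pi_t$, Lemma 3.7 gives
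$$L_t(\bar u)-L_t(u)\le\frac{26m\sigma}{N\pi_t}.$$
Sum over $t$ and add the two bounds. ∎

Together with Lemma 3.3, this shows that (a) and (b) imply
$$R_T\le Bm(\ln N+K)+26m^2K\sigma T/N.\tag{8}$$

### A.8 Theorem 3.8

We have $\sigma=\sup_aaS(a)$, and $S$ is nonincreasing. Thus $\sigma=\infty$ if and only if $\Lambda=\infty$, and Lemma 3.5 proves case 3. Assume from now on that $\sigma<\infty$.

**Eq. (2).** Lemma 3.6 gives $S(1/T)\le6\sigma+4\Psi(T)$, so the lower bound follows from Lemma 3.5.

For the upper bound, write $\Phi=\Phi(T)$. Both $|s(p^i,y)|$ and $\sigma$ are at most $\Phi/\varphi(T\pi)$, the latter because $\sigma\sqrt T\le\Phi$. By Lemma 3.7, on $\operatorname{conv}\mathcal G$,
$$|\Delta|\le X\ln N\le\frac{13\,\Phi\ln N}{\varphi(T\pi)}.$$
So (a) and (b) hold with $B=13\Phi\ln N$. Choose $N=2m\lceil\sigma T/\Phi\rceil\le4m\sigma T/\Phi$. Eq. (8) gives
$$R_T\le13m\Phi\big(\ln N\,(\ln N+K)+K\big)\le13m\Phi\,(K+\ln N)^2.$$

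**Case 1.** For any $\delta\in(0,1)$, splitting according to whether $p_y\le\delta$ gives
$$\Phi(T)/T\le\sup_{a\le\delta}aS(a)+S(\delta)/\sqrt T.$$
If $\Lambda=0$, then $\Phi(T)/T\to0$. Since $x\ln^2(1/x)\to0$ as $x\to0$, Eq. (2) gives $R_T=o(T)$.

**Case 2.** Eq. (2) and $\Phi(T)\le\sigma T$ give $R_T=O(T)$. Since $\Lambda>0$, there is a sequence of pairs $(q,y)$ with $q_y|s(q,y)|\ge\Lambda/2$ and $|s(q,y)|\to\infty$. Along it, $q_y\le\sigma/|s(q,y)|\to0$. For fixed $T$, Lemma 3.6 eventually gives
$$\Psi(T)\ge\tfrac14Tq_y\big(|s(q,y)|-6\sigma\big).$$
Passing to the limit yields $\Psi(T)\ge\Lambda T/8$, so $R_T\ge\Lambda T/32$.

**Uniform integrability.** As $K$ is finite, uniform integrability means that
$$\tau(b):=\sup_{p,y}\ p_y|s(p,y)|\,\mathbf 1\{|s(p,y)|>b\}\to0\qquad(b\to\infty).$$
This implies $\Lambda=0$, because $aS(a)\le ab+\tau(b)$ for every $b$. This direction does not require $\sigma<\infty$. Conversely, if $\Lambda=0$, then $S(\delta)$ is finite and $\tau(S(\delta))\le\sup_{a<\delta}aS(a)$, which tends to zero with $\delta$. ∎

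### A.9 Corollary 3.9

Add a constant so that $\ell\ge0$. Comparison with the uniform forecast gives $0\le H\le h$ for some $h<\infty$. Extend $H$ to nonnegative vectors by $\bar H(v):=\inf_qv\cdot\ell(q)$. This function is finite, monotone, positively homogeneous and upper semicontinuous.

Suppose $\Lambda>0$. Since $s\ge-h$, there are $\varepsilon>0$, an outcome $y$ and forecasts $q^j$ with $\ell(q^j,y)\to\infty$ and $q^j_y\,\ell(q^j,y)\ge\varepsilon$. The bound $H\le h$ forces $q^j_y\to0$. Pass to a subsequence with $q^j\to q$ in the closed simplex.

Let $v^j$ be $q^j$ with coordinate $y$ set to zero. Then
$$\bar H(v^j)\le v^j\cdot\ell(q^j)\le H(q^j)-\varepsilon,$$
so $\limsup_j\bar H(v^j)\le\bar H(q)-\varepsilon$. But $v^j\to q$, so for each $\delta\in(0,1)$ we eventually have $v^j\ge(1-\delta)q$. Hence $\bar H(v^j)\ge(1-\delta)\bar H(q)$, a contradiction for small $\delta$. Thus $\Lambda=0$. ∎

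### A.10 Theorem 3.11

The lower bound is Lemma 3.5. Write $\Psi=\Psi(T)$, and put
$$N=2mT,\qquad A=\kappa^{-1}(4\Psi+18\sigma)\ln N.$$
Lemmas 3.6 and 3.7 give $|\Delta|\le A\max\{1,1/(T\pi)\}$ on $\operatorname{conv}\mathcal G$.

Suppose $T\pi\ge1$ and $\Delta\ne0$. Set $r=A^2/\Delta^2\ge1$. If $r>T\pi$, then $\Delta^2\le A^2/(T\pi)$. Otherwise, the floor makes the pair $(p_w,p_u)$ with $n=\kappa r$ admissible in the definition of $\Psi$. Since $\varphi(\kappa r)\ge\kappa\sqrt r$,
$$A=|\Delta|\sqrt r\le\frac\Psi\kappa+2rD(p_w,p_u)\le\frac A4+\frac{2A^2}{\Delta^2}D(p_w,p_u).$$
Hence $\Delta^2\le3A\,D(p_w,p_u)$. So (a) and (b) hold with $B=3A$, and Eq. (8) gives
$$R_T\le3Am(\ln N+K)+13mK\sigma\le\frac{12m}\kappa(\Psi+5\sigma)(K+\ln N)^2.\qquad∎$$

### A.11 Proposition 5.1

**The power pool exists and has floor 1.** Eq. (1) asks for a probability vector $q$ with $g'(q_k)=\sum_iw_ig'(p^i_k)+c$. The function $g'$ is increasing and concave. At $c=0$, the coordinatewise solutions therefore satisfy
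$$\min_ip^i_k\le q_k\le\sum_iw_ip^i_k,$$
so they sum to at most 1. Increasing $c$ until the sum is 1 only increases each coordinate.

**Power loss with $\beta\le-1$.** Here $s(p,y)=\big(p_y^\beta-\sum_kp_k^{1+\beta}\big)/|\beta|$. Thus $\Lambda=1$ for $\beta=-1$, and $\Lambda=\infty$ for $\beta<-1$.

**Power loss with $-1<\beta\le1$: upper bound.** Let $\theta=\max\{-\beta,(1-\beta)/3\}$, and let $T$ be large. By Theorem 3.11, it suffices to show $\Psi(T)=O(T^\theta\ln T)$. From Eq. (3),
$$\ell(p,y)-\ell(q,y)=\sum_k\int_{p_k}^{q_k}(\mathbf 1_{k=y}-x)\,x^{\beta-1}dx,\qquad D(p,q)=\sum_k\int_{p_k}^{q_k}(x-p_k)\,x^{\beta-1}dx.\tag{9}$$
Let $I_k$ be the interval between $p_k$ and $q_k$. The expression defining $\Psi$ is at most $\sum_kE_k$, where
$$E_k:=\int_{I_k}\big[\,|\mathbf 1_{k=y}-x|\,\varphi(n)-2n|x-p_k|\,\big]_+\,x^{\beta-1}dx.$$

First let $k\ne y$. If $n\le1$, then $E_k\le\int_0^1x^\beta dx=O(1)$. If $n>1$, the integrand vanishes unless $|x-p_k|<x/(2\sqrt n)$. This forces $x\in(2p_k/3,2p_k)$ and $|x-p_k|<p_k/\sqrt n$. Thus $E_k=O(p_k^{1+\beta})=O(1)$.

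Now let $k=y$, so that $I_y\subset[n/T,1]$. Put
$$F(x):=x^\beta\min\{Tx,\sqrt{Tx},2/x\}.$$
If $n\le1$, then $\varphi(n)\le\min\{1,Tx\}$ on $I_y$, so $E_y\le\int_0^2F(x)\,dx/x$. If $n>1$, the integrand is supported on an interval of length at most $1/\sqrt n$. Since $x^{\beta-1}$ is nonincreasing,
$$E_y\le\sqrt n\int_{n/T}^{n/T+1/\sqrt n}x^{\beta-1}dx.$$
For $n\ge T^{2/3}$, this is at most $(n/T)^{\beta-1}\le T^{(1-\beta)/3}$. For $1<n<T^{2/3}$, we have $\sqrt n\le\min\{Tx,\sqrt{Tx},2/x\}$ on the range of integration, so again $E_y\le\int_0^2F(x)\,dx/x$.

The part of this last integral below $1/T$ equals $T^{-\beta}/(1+\beta)$. On $[1/T,2]$, the function $F$ is piecewise a power, with one breakpoint at $(4/T)^{1/3}$. It is $O(T^\theta)$ there and at both endpoints. The integral is therefore $O(T^\theta\ln T)$.

**Power loss with $-1<\beta\le1$: lower bounds.** For $a\le\frac14$, take $p_y=a$ and $q_y=2a$, and spread the remaining mass evenly. By Eq. (9), there are constants $c_1,C_1>0$ with
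$$\Delta:=\ell(p,y)-\ell(q,y)\ge c_1a^\beta,\qquad D(p,q)\le C_1a\Delta.$$
For $n\ge1$, Eq. (5) gives regret at least $\frac14\Delta\sqrt n\,(1-2C_1a\sqrt n)$. Take $n=aT$. The choice $a=1/T$ gives $\Omega(T^{-\beta})$, and the choice $a=(16C_1^2T)^{-1/3}$ gives $\Omega(T^{(1-\beta)/3})$.

Without calibration, every round may be active, so Eq. (5) holds with $n=T$. The choice $a=1/(4C_1\sqrt T)$ then gives $\Omega(T^{(1-\beta)/2})$.

**Exponential loss.** Strict propriety follows from the AM–GM inequality. The loss vectors are exactly the positive vectors with product 1. Every vector has a translate along $\mathbf 1$ of this form, so pools exist. We have $0\le H\le1$ and $\ell(p,y)\le p_y^{1/K-1}$. For $p_y\le\frac12$, the latter is tight up to a constant when the other coordinates are equal. Thus $S(a)\asymp a^{-(1-1/K)}$, and Eq. (2) applies.

**The last row.** We have $g'(x)=-1/(x\ln(e/x))$, which is strictly increasing on $(0,1)$. Hence $s(p,y)=1/(p_y\ln(e/p_y))+O(1)$. So $\Lambda=0$ and $S(1/T)\asymp T/\ln T$, and Theorem 3.8 applies. ∎

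## B Limitations

The characterization covers every continuous, strictly proper loss whose pool exists on the open simplex. It does not cover the projected pools that can be defined when convex exposure fails. The rates are tight only up to logarithmic factors and for fixed $m$ and $K$, and Theorem 3.11 needs a floor when $K\ge3$. The learner knows $T$ and the loss, and its running time is exponential in $m$.
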